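# TWO SHARP RADII FOR THE COST OF SOLVING LEAST SQUARES PROBLEMS WITH SCHATTEN-LIPSCHITZ JACOBIANS

Claude

*Autonomous unpublished manuscript*

#### Abstract

We determine how far an initial guess may lie from a regular solution of a least squares problem in $n$ unknowns if some method is to locate that solution efficiently. We use the data of the local theory of the Gauss-Newton-Werner method: a residual bound $\alpha$, a pseudoinverse bound $\beta$, and Lipschitz constants $L,M$ of $F',F''$, with $\sqrt2\alpha\beta^2L<1$. We also assume that $F'$ is Lipschitz in a Schatten norm of finite index, with a constant independent of $n$.

Two radii $R_1\le R_2$, given by planar minimum-time problems that involve only $\alpha,\beta,L,M$, govern the worst-case number of evaluations of $F,F',F''$. Below $R_1$ this number is bounded in $n$. Between the radii it is at least linear and is subexponential; for the Frobenius norm it is polynomial. Above $R_2$ it is exponential, even for randomized methods. For zero residual, $R_1=2/(\beta L)$, and $R_2$ has a closed form that equals $\sqrt{6/(\beta M)}$ when $6M\le\beta L^2$.

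MSC. 65H10, 65K05, 65Y20, 49M15, 68Q17.

Keywords. Least squares problem, Gauss-Newton method, Werner's method, radius of convergence, evaluation complexity.

## 1. INTRODUCTION

Let $n\le m$ be natural numbers, $\Omega\subset\mathbb R^n$ a ball, and $F:\Omega\to\mathbb R^m$ a twice continuously differentiable mapping. We study the problem

$$\min_{x\in\Omega}\ \tfrac12\|F(x)\|^2 \tag{1.1}$$

and its regular solutions, that is, local minimizers $p$ at which $F'(p)$ has full column rank. They can be approximated by the two-step Gauss-Newton-Werner method

$$x_{k+1}=x_k-A_kF(x_k),\qquad y_{k+1}=x_{k+1}-A_kF(x_{k+1}),\qquad A_k=F'\Big(\frac{x_k+y_k}2\Big)^{\dagger}, \tag{1.2}$$

which has order $1+\sqrt2$ for zero residual [7, 14].

Iakymchuk, Shakhno and Yarmola [7] found a radius of convergence for (1.2), and Argyros and George [1] enlarged it. When the Lipschitz functions are constant and no separate center constant is used, their data are four numbers: $\alpha\ge\|F(p)\|$, $\beta\ge\|F'(p)^\dagger\|$, and Lipschitz constants $L$ of $F'$ and $M$ of $F''$. These satisfy $\sqrt2\alpha\beta^2L<1$, and the resulting radius is below $2/(5\beta L)$. For comparison, the zero-residual radius of the Newton and Gauss-Newton methods is $2/(3\beta L)$, and the radius of uniqueness is $2/(\beta L)$ [5, 6, 11, 13].

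Each of these convergence results concerns one prescribed iteration. Behind them lies a more basic question: how far can the radius be extended by any method of reasonable cost? Exhaustive search achieves every radius at a cost exponential in $n$, so the dependence on $n$ is the issue.

We answer this question under one more assumption: $F'$ is Lipschitz in the Schatten $q$-norm for some $2\le q<\infty$, with a constant $\Lambda$ independent of $n$. This holds with $q=2$, for instance, if each unknown occurs in a bounded number of residuals. We find radii $R_1\le R_2$ that depend on $\alpha,\beta,L,M$ but not on $q$ or $\Lambda$. If the initial guess is known to lie within $R$ of $p$, the worst-case number of evaluations of $F,F',F''$ needed to come close to $p$ behaves as follows.

(a) For $R<R_1$ it is bounded independently of the dimension.

(b) For $R_1<R<R_2$ it grows at least linearly, but subexponentially. When $q=2$, it is polynomial, and so is the total work.

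(c) For $R>R_2$ it is exponential, for every deterministic or randomized method.

The upper bounds are attained by (1.2), preceded by a random search for starting points. The ball may contain several solutions, and the search reaches each of them with probability at least $1/2$.

The constant $M$ plays a new role here. In [1, 7] it produces the order $1+\sqrt2$, but the radius stays below $2/(5\beta L)$ however small $M$ is. In contrast, for $\alpha=0$ and $6M\le\beta L^2$ we obtain $R_2=\sqrt{6/(\beta M)}$, which can exceed the radius of uniqueness by any factor.

Lower complexity bounds for Gauss-Newton-type methods were recently given by Yudin and Gasnikov [15]. They concern stationarity, or global assumptions of Polyak-Łojasiewicz or convexity type, whereas we assume nondegeneracy only at $p$.

Two of our tools have known sources. Lemma 2.3 is a sampling form of Sudakov's inequality, proved by the familiar device of shifting a Gaussian measure [9, Section 3.3]. Covering nets were used for related tensor problems in [4], and the matrix $\sum Q_j^2$ in that proof also appears in the solvability criterion of [3]. Hiding a perturbation in a random direction is a standard approach to lower bounds; see [10] for this type of argument. Our main step is the reduction of both the upper and the lower bounds to the same problems for planar curves.

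Section 2 gives the convergence analysis and proves that both radii are sharp. Section 3 contains closed forms, an estimate of the polynomial degree, and examples.

## 2. LOCAL CONVERGENCE ANALYSIS

We write $\bar U(w,r)$ for the closed Euclidean ball and $P_V$ for the orthogonal projection onto a subspace $V$. Linear and bilinear maps carry the operator norm. The Schatten norm $\|A\|_q$ is the $\ell_q$ norm of the singular values of $A$, so $\|A\|_2$ is the Frobenius norm.

Fix $\alpha\ge0$, positive $\beta,L,M,R$, and numbers $\Lambda\ge L$ and $q\in[2,\infty)$, with

$$\kappa:=\alpha\beta^2L<1/\sqrt2. \tag{2.1}$$

We call these seven numbers *the parameters*.

**DEFINITION 1.** A *return curve* of duration $d>0$ is a $C^2$ map $\gamma:[0,d]\to\mathbb R^2$ such that $\|\gamma''\|\le L$, $\gamma''$ is $M$-Lipschitz, and

$$\gamma(0)\cdot\gamma'(0)=\gamma(d)\cdot\gamma'(d)=0,\qquad \|\gamma'(0)\|,\ \|\gamma'(d)\|\ge1/\beta,\qquad \|\gamma(d)\|\le\alpha .$$

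It is *flat* if also $\gamma''(0)\cdot\gamma'(0)=0$. Let $R_1$ be the infimum of the durations of return curves, and $R_2$ the infimum for flat return curves.

We always rotate such a curve so that $\gamma'(0)=(b,0)$ with $b\ge1/\beta$. Then $\gamma(0)=(0,a)$ for some $a$. If $\theta\in[0,\pi]$ is the angle between $\gamma'(0)$ and $\gamma'(d)$, orthogonality at $d$ gives

$$|\gamma_1(d)|=\|\gamma(d)\|\sin\theta. \tag{2.2}$$

Given an initial guess $w_0\in\mathbb R^n$, put $\Omega=\bar U(w_0,2R)$. We use the following conditions $(\mathcal C)$.

$(\mathcal C_1)$ $F:\Omega\to\mathbb R^m$ is $C^2$, $\|p-w_0\|\le R$, $F'(p)^TF(p)=0$ and $\|F(p)\|\le\alpha$. The matrix $F'(p)$ has full column rank, and $\|F'(p)^\dagger\|\le\beta$.

$(\mathcal C_2)$ $\|F'(x)-F'(y)\|\le L\|x-y\|$ and $\|F''(x)-F''(y)\|\le M\|x-y\|$ on $\bar U(p,R)$.

$(\mathcal C_3)$ $\|F'(x)-F'(y)\|_q\le\Lambda\|x-y\|$ on $\bar U(p,R)$.

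By (2.1), such a point $p$ is a strict local minimizer of (1.1).

**DEFINITION 2.** A *method* knows $n,m,w_0$ and the parameters. It successively chooses points of $\Omega$, as measurable functions of earlier answers and of random data. An *evaluation* at $x$ returns $F(x),F'(x),F''(x)$. Let $N(n,\varepsilon)$ be the least $N$ for which some method has the following property: for every pair $(F,p)$ satisfying $(\mathcal C)$ in $n$ unknowns, one of its first $N$ evaluation points lies in $\bar U(p,\varepsilon)$ with probability at least $1/2$.

Suppose that one mapping satisfies $(\mathcal C)$ at $k$ points whose mutual distances exceed $2\varepsilon$. An evaluation is close to at most one of them, so

$$N(n,\varepsilon)\ge k/2. \tag{2.3}$$

We first estimate the radii. Set

$$\varphi_1(t)=\tfrac12Lt^2,\qquad \varphi_2(t)=\int_0^t\min\{Ms,L\}(t-s)\,ds .$$

Both $\varphi_i''$ are nondecreasing, hence so are the functions $\varphi_i(t)/t^2$. For $c>0$, let $r_i(c)$ be the unique positive root of $\beta\varphi_i(t)=ct$.

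**LEMMA 2.1.** *For $i=1,2$ we have $r_i(1-\kappa)\le R_i\le r_i(1)$. In particular, $R_i=r_i(1)$ when $\alpha=0$.*

*Proof.* Let $\gamma$ be a return curve, flat if $i=2$. Then $|\gamma_1''|\le\varphi_i''$, so $\gamma_1(d)\ge d/\beta-\varphi_i(d)$. Also $\sin\theta\le\beta|\gamma_2'(d)|\le\beta Ld$. By (2.2), $d/\beta-\varphi_i(d)\le\alpha\beta Ld$, which gives the lower bound.

For the upper bound, take $d=r_i(1)$ and

$$\gamma(t)=\big(t/\beta-\varphi_i(t),\,0\big). \tag{2.4}$$

This curve vanishes at both ends. Convexity of $\varphi_i'$ gives $\varphi_i'(d)\ge2\varphi_i(d)/d=2/\beta$, so $\|\gamma'(d)\|\ge1/\beta$. Thus (2.4) is a return curve, and it is flat for $i=2$. ∎

The next lemma is a standard local estimate. Put $\rho=\min\{R,(1-\kappa)/(4\beta L)\}$.

**LEMMA 2.2.** *Under $(\mathcal C_1)$ and $(\mathcal C_2)$, method (1.2) started at $x_0=y_0\in\bar U(p,\rho)$ is well defined and satisfies $\|x_k-p\|\le\lambda^k\rho$, where $\lambda<1$ depends only on $\kappa$.*

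*Proof.* Let $s=(1-\kappa)/4$, let $x,z\in\bar U(p,\rho)$, and put $J=F'(z)$. The least singular value of $J$ is at least $(1-s)/\beta$. Moreover,

$$x-p-J^\dagger F(x)=J^\dagger\big[J(x-p)-F(x)+F(p)\big]-(J^TJ)^{-1}(J-F'(p))^TF(p).$$

The norm of this vector is at most $\lambda\max\{\|x-p\|,\|z-p\|\}$, where

$$\lambda=\frac{3s}{2(1-s)}+\frac{1-4s}{(1-s)^2}<1 .$$

Applying this to both substeps shows that $\max\{\|x_k-p\|,\|y_k-p\|\}$ contracts by the factor $\lambda$. ∎

We shall need to guess $F''(x)(u,u)$ without knowing the direction $u$ of the solution. For a symmetric bilinear map $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$, let $K(Q)$ be the convex hull of $\{Q(v,v):\|v\|\le1\}$.

**LEMMA 2.3.** *Suppose that $\|Q(v,\cdot)\|_2\le H\|v\|$ for all $v$, and let $\eta>0$. From $Q,H,\eta$ one can generate a random vector $y$ such that*

$$\Pr\big(\|y-y^*\|\le\eta\big)\ge(2n)^{-3000H^2/\eta^2}\qquad\text{for each }y^*\in K(Q).$$

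*This requires $O(H^2/\eta^2)$ symmetric eigenvalue problems of order $n$, and further work polynomial in $n,m,H/\eta$.*

*Proof.* Write $K=K(Q)\subset\bar U(0,H)$, and let $Q_j$ be the symmetric matrices of the components of $Q$. Since $v^T(\sum Q_j^2)v=\|Q(v,\cdot)\|_2^2$, we have $\|\sum Q_j^2\|\le H^2$. For a standard Gaussian vector $g$, the inequality
$\mathbb E\|\sum g_jQ_j\|\le(2\|\sum Q_j^2\|\log 2n)^{1/2}$
of [12, Theorem 4.1.1] therefore gives

$$\mathbb E\max_{y\in K}g\cdot y\le W:=H\sqrt{2\log2n}. \tag{2.5}$$

Let $0<r\le H$. For $z\in\mathbb R^m$ we compute a point $\Pi(z)\in K$ with

$$\|z-\Pi(z)\|^2\le\operatorname{dist}(z,K)^2+r^2/8 .$$

After $k\ge1$ steps, the Frank-Wolfe method minimizes $\|z-y\|^2$ over $K$ with error at most $4(\operatorname{diam}K)^2/(k+2)$ [8, Theorem 1]. Thus $O(H^2/r^2)$ steps suffice. Each step maximizes a linear functional on $K$, which is an eigenvalue problem for a linear combination of the $Q_j$.

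Put $\tau=r^2/(32W)$ and $S=\{z:\|\Pi(z)-y^*\|\le r/2\}$. For $z=y^*+\tau g$, comparison of $\Pi(z)$ with $y^*$ yields

$$\|\Pi(z)-y^*\|^2\le2\tau\max_{y\in K}g\cdot(y-y^*)+r^2/8 .$$

The maximum is nonnegative, and its mean is at most $W$ by (2.5). Markov's inequality gives $\Pr(y^*+\tau g\in S)\ge1/2$.

Now let $\|c-y^*\|\le r$. The density of the law of $y^*+\tau g$ relative to that of $c+\tau g$ has second moment at most $\exp(r^2/\tau^2)$. By the Cauchy-Schwarz inequality,

$$\Pr(c+\tau g\in S)\ge\tfrac14\exp(-r^2/\tau^2)\ge(2n)^{-2050H^2/r^2}.$$

So replacing $c$ by $\Pi(c+\tau g)$ halves the error bound with at least this probability. Start from $c=0$, $r=H$, and repeat while $r>\eta$. The values of $r^{-2}$ that are used sum to at most $4/(3\eta^2)$, which proves the lemma. ∎

Next we construct a small subspace in which a step towards $p$ is possible. Let $\delta\in(0,1)$, $x\in\Omega$, $y\in\mathbb R^m$ and $A=F'(x)$. Let $V_-$ be spanned by the right singular vectors of $A$ with singular values below $(1-\delta)/\beta$, and $V_+$ by those with singular values above $1/\delta$. Put $A_+=AP_{V_+}$, $A_0=A-A_+$, and

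$$E(x,y)=V_-+\operatorname{span}\big\{A_+^\dagger F(x),\ A_0^TF(x),\ A_0^Ty\big\}.$$

Suppose that $(\mathcal C)$ holds and $\|x-p\|\le R$. For $v\in V_-$ we have $\|(F'(p)-A)v\|\ge\delta\|v\|/\beta$. Hence $F'(p)-A$ has at least $\dim V_-$ singular values of size at least $\delta/\beta$, and $(\mathcal C_3)$ gives

$$\dim V_-\le(\beta\Lambda R/\delta)^q. \tag{2.6}$$

**LEMMA 2.4.** *Let $i\in\{1,2\}$ and $R<R_i$. The following holds for all $\delta$ below a positive bound that depends only on $\alpha,\beta,L,M,R$. Assume $(\mathcal C_1)$ and $(\mathcal C_2)$. Let $\Delta=p-x$ satisfy $\rho\le\|\Delta\|\le R$, and put $u=\Delta/\|\Delta\|$. Let $y=0$ if $i=1$, and let $\|y-F''(x)(u,u)\|\le\delta$ if $i=2$. Then*

$$\|P_{E(x,y)}\Delta\|\ge\delta^3 .$$

*Proof.* Otherwise there are counterexamples, possibly in varying dimensions, along a sequence $\delta\to0$. In each of them,

$$|v\cdot\Delta|\le\delta^3\|v\|\qquad\text{for all }v\in E(x,y). \tag{2.7}$$

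We extract from them a return curve of duration at most $R$. All implied constants below depend only on $\alpha,\beta,L,M,R$.

Put $f=F(x)+A\Delta$. Taylor's formula gives $\|f\|\le B:=\alpha+LR^2/2$. Split $\Delta=\Delta_++\Delta_0$, where $\Delta_+=P_{V_+}\Delta$. Then $A\Delta_0=A_0\Delta$, and this vector is orthogonal to $A\Delta_+$.

Let $v=A_+^\dagger F(x)\in V_+$. We have $v+\Delta_+=A_+^\dagger f$, whose norm is at most $\delta B$. By (2.7),

$$\|v\|^2=v\cdot(v+\Delta_+)-v\cdot\Delta\le(\delta B+\delta^3)\|v\| .$$

Hence $\Delta_+=O(\delta)$.

Next, $A_0^TF(x)=A_0^Tf-A_0^TA_0\Delta=O(\delta^{-2})$ and $A_0^Ty=O(\delta^{-1})$. Thus (2.7) gives

$$F(x)\cdot A\Delta_0=O(\delta),\qquad y\cdot A\Delta_0=O(\delta). \tag{2.8}$$

Consequently $\|A\Delta_0\|^2=(f-F(x))\cdot A\Delta_0\le B\|A\Delta_0\|+O(\delta)$, so $A\Delta_0=O(1)$.

For small $\delta$ we have $V_-\perp V_+$, and (2.7) gives $\|P_{V_-}\Delta_0\|\le\delta^3$. Therefore

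$$\|A\Delta_0\|\ge(1-\delta)(\|\Delta_0\|-\delta^3)/\beta. \tag{2.9}$$

Set $d=\|\Delta_0\|\in[\rho-O(\delta),R]$ and $u_0=\Delta_0/d=u+O(\delta)$. Consider

$$\Gamma(t)=F(x+\Delta_++tu_0),\qquad0\le t\le d .$$

The argument of $F$ stays in $\bar U(p,R)$ and ends at $p$. Hence $\|\Gamma''\|\le L$, $\Gamma''$ is $M$-Lipschitz, and the conditions of Definition 1 at $t=d$ hold exactly. At the other end,

$$\Gamma(0)=F(x)+A\Delta_++O(\delta^2),\qquad\Gamma'(0)=Au_0+O(\delta).$$

Both vectors are $O(1)$, since $F(x)+A\Delta_+=f-A\Delta_0$. From (2.8) and (2.9),

$$\Gamma(0)\cdot\Gamma'(0)=O(\delta),\qquad\|\Gamma'(0)\|\ge1/\beta-O(\delta).$$

If $i=2$, then $\Gamma''(0)=y+O(\delta)$, so also $\Gamma''(0)\cdot\Gamma'(0)=O(\delta)$.

Project $\Gamma$ orthogonally onto a two-dimensional subspace containing $\Gamma'(0)$ and $\Gamma'(d)$, adding a zero component first if $m=1$. This increases no norm and preserves all inner products with these two vectors. So all the properties just listed persist.

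We now have curves in $\mathbb R^2$ that are uniformly bounded in $C^2$ and have $M$-Lipschitz second derivatives. After rescaling their domains to $[0,1]$, the Arzelà-Ascoli theorem gives a subsequence converging in $C^2$, with convergent durations. The limit is a return curve of duration in $[\rho,R]$, and it is flat if $i=2$. This contradicts $R<R_i$. ∎

We can now prove the convergence theorem. Work is counted in exact real arithmetic, with Gaussian sampling and matrix spectral decompositions as available operations.

**THEOREM 2.5.** *Let $0<\varepsilon<1$. With a constant $C$ depending only on the parameters, the following hold on the class $(\mathcal C)$.*

*(i) If $R<R_1$, then $N(n,\varepsilon)\le C\log(2/\varepsilon)$, and only $F$ and $F'$ are needed.*

*(ii) If $R<R_2$, then $N(n,\varepsilon)\le(2n)^{Cn^{1-2/q}}\log(2/\varepsilon)$. For $q=2$ this bound is polynomial in $n$.*

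*In both cases the bound is attained with work per evaluation polynomial in $n$ and $m$.*

*Proof.* Fix $\delta$ as in Lemma 2.4, with $\delta^3\le R$, and put $T=\lceil4R^2/(3\delta^6)\rceil$. A *trial* starts at $w_0$ and performs the following steps for $k=0,\dots,T-1$.

1. Evaluate at $w_k$. In case (i), set $y=0$. In case (ii), draw $y$ by Lemma 2.3 with $Q=F''(w_k)$, $H=n^{1/2-1/q}\Lambda$ and $\eta=\delta$.
2. Draw $\xi$ uniformly from the ball of radius $2R$ about $0$ in $E=E(w_k,y)$, and set $w_{k+1}=w_k+\xi$.

From each $w_k$ that is generated, the trial also runs $\ell=O(\log(2/\varepsilon))$ steps of (1.2), where $\lambda^\ell\rho\le\varepsilon$. Any sequence that leaves $\Omega$ is stopped, as is any run of (1.2) that meets a rank-deficient Jacobian. By Lemma 2.2, the trial succeeds if some $w_k$ lies in $\bar U(p,\rho)$.

Suppose that $\Delta=p-w_k$ satisfies $\rho\le\|\Delta\|\le R$. Condition $(\mathcal C_3)$ and Hölder's inequality give $\|F''(w_k)(v,\cdot)\|_2\le H\|v\|$. So $y$ meets the requirement of Lemma 2.4 with conditional probability at least $\pi_1$, where $\pi_1=1$ in case (i) and $\pi_1=(2n)^{-3000H^2/\delta^2}$ in case (ii).

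Given $y$, a comparison of volumes and (2.6) show that $\|\xi-P_E\Delta\|\le\delta^3/2$ with probability at least

$$\pi_2=\big(\delta^3/(4R)\big)^{(\beta\Lambda R/\delta)^q+3}.$$

When both events occur, Lemma 2.4 gives

$$\|p-w_{k+1}\|^2=\|\Delta\|^2-\|P_E\Delta\|^2+\|\xi-P_E\Delta\|^2\le\|\Delta\|^2-\tfrac34\delta^6 .$$

In particular, $w_{k+1}$ remains in $\bar U(p,R)\subset\Omega$. At most $T$ consecutive such steps lead into $\bar U(p,\rho)$. A trial therefore succeeds with probability at least $(\pi_1\pi_2)^T$.

Among $\lceil(\pi_1\pi_2)^{-T}\rceil$ independent trials, one succeeds with probability greater than $1/2$. Each uses $O(T\log(2/\varepsilon))$ evaluations. Since $T$ and $\pi_2$ depend only on the parameters, both bounds follow. ∎

To prove sharpness we turn return curves into least squares problems. At the second radius the curve must be perturbed, and for this we need some room in its constraints.

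**LEMMA 2.6.** *If $R>R_2$, there is a flat return curve of duration $d<R$ whose end speeds exceed $1/\beta$ and which satisfies Definition 1 with some $L'<L$ and $M'<M$ in place of $L$ and $M$. It can be chosen with $\|\gamma(d)\|<\alpha$ if $\alpha>0$, and with $\gamma_2\equiv0$ if $\alpha=0$.*

*Proof.* It suffices to find a flat return curve with $d<R$ that has the last property. Indeed, replacing $\gamma(t)$ by $\mu^{3/2}\gamma(t/\mu)$, with $\mu>1$ close to $1$, then gives all the others. For $\alpha=0$ use (2.4).

Let $\alpha>0$ and rescale so that $\beta=L=1$. Then $\alpha<1/\sqrt2$. Take any flat return curve with $d<R$, and put $I=\gamma_1(d)$. Adding a constant to $\gamma_2$ affects only the conditions involving $\gamma(d)$. If $I=0$, we can therefore arrange $\gamma(d)=0$.

Otherwise $0<|I|\le\alpha\sin\theta$ by (2.2). Put $s=\operatorname{sign}I$, $b_1=\|\gamma'(d)\|$ and $c=\min\{b,b_1\}\ge1$. For small $\eta>0$ consider

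$$\tilde\gamma(t)=(1+\eta)^2\gamma\Big(\frac t{1+\eta}\Big)-(\eta sct,\,0),\qquad0\le t\le(1+\eta)d .$$

Its end speeds are at least $b$ and $b_1$. The bounds on the second derivative and both orthogonality conditions at $0$ persist. Its final velocity is not horizontal, so we can add a constant to $\tilde\gamma_2$ to restore orthogonality at the final time.

By (2.2), the norm of the endpoint is then

$$\frac{\big|(1+\eta)^2I-\eta(1+\eta)scd\big|\ \big\|(1+\eta)\gamma'(d)-(\eta sc,0)\big\|}{(1+\eta)b_1\sin\theta}
=\|\gamma(d)\|+\frac{\eta\,(|I|D-cd)}{\sin\theta}+O(\eta^2),$$

where $D=2-sc\cos\theta/b_1>0$. Since $|I|<\sin\theta/\sqrt2$, the coefficient of $\eta$ is negative as soon as $D\sin\theta\le\sqrt2\,d$. We verify this inequality.

If $s=-1$, then $0>I\ge d-d^2/2$. So $d>2$, while $D\sin\theta\le5/2$.

If $s=1$, then

$$d\ge\|\gamma'(d)-(b,0)\|\ge\|\gamma'(d)-(c,0)\|=\sqrt{c^2\sin^2\theta+(b_1-c\cos\theta)^2}.$$

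The last expression is at least $(c\sin\theta+b_1-c\cos\theta)/\sqrt2$. Since $b_1\ge c\ge1$, this is at least $D\sin\theta/\sqrt2$.

Thus for small $\eta$ the new endpoint has norm less than $\alpha$, and the duration is still less than $R$. ∎

**THEOREM 2.7.** *The following hold on the class $(\mathcal C)$ for all $\varepsilon$ below a positive bound independent of $n$.*

*(i) If $R>R_1$, then $N(n,\varepsilon)\ge n/2$.*

*(ii) If $R>R_2$, then $N(n,\varepsilon)\ge\frac12\exp(c_0n)$, where $c_0>0$ depends only on the parameters.*

*(iii) If $\alpha=0$ and $R>2\sqrt s/(\beta L)$ for an integer $1\le s\le n$, then $N(n,\varepsilon)\ge\frac12\binom ns$.*

*For $\alpha=0$, the bounds remain valid when $p$ is known to be the only zero of $F$.*

*Proof.* Take $w_0=0$. All the mappings below satisfy $\|F''(x)(h,\cdot)\|_2\le L\|h\|$ on $\mathbb R^n$. This implies $(\mathcal C_3)$ and the first inequality in $(\mathcal C_2)$. We extend each curve to $\mathbb R$ as a $C^2$ map with $\gamma''$ constant on each side of $[0,d]$. For a unit vector $u$, let $\iota_u(t_1,t_2)=(t_1u,t_2)$. This is an isometry of $\mathbb R^2$ into $\mathbb R^{n+1}$.

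(i) Take a return curve with $d<R$ and set

$$F(x)=\Big(\gamma_1(x_1),\dots,\gamma_1(x_n),\ a+\sum_{j=1}^n(\gamma_2(x_j)-a)\Big).$$

Let $e_j$ be the coordinate vectors. The $j$-th column of $F''(x)(h,\cdot)$ is $h_j\,\iota_{e_j}\gamma''(x_j)$. This gives the stated Frobenius bound and shows that $F''$ is $M$-Lipschitz.

At $p=de_j$ we have

$$F(p)=\iota_{e_j}\gamma(d),\qquad F'(p)e_j=\iota_{e_j}\gamma'(d),\qquad F'(p)e_k=(be_k,0)\quad(k\ne j).$$

These $n+1$ vectors are mutually orthogonal, and the columns of $F'(p)$ have norm at least $1/\beta$. Thus $(\mathcal C)$ holds at all $n$ points $de_j$, and (2.3) applies.

(ii) Take the curve of Lemma 2.6. Flatness means that $\gamma''(0)=(0,c)$, with $|c|\le L'$. Put

$$P(t)=(bt,\ a+ct^2/2),\qquad\zeta=\gamma-P,\qquad\gamma_\sigma(t)=P(t)+\zeta(t-\sigma).$$

Then $\zeta$ vanishes on $(-\infty,0]$ and $\gamma_\sigma''(t)=\gamma''(t-\sigma)$.

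The function $\gamma\cdot\gamma'$ vanishes at $d$, and its derivative there is at least $\beta^{-2}-\alpha L>0$. Hence $\gamma_\sigma\cdot\gamma_\sigma'$ has a zero $d_\sigma$ that tends to $d$ as $\sigma\to0$. Fix $\sigma>0$ so small that

$$\sigma<d_\sigma<R,\qquad\|\gamma_\sigma'(d_\sigma)\|\ge1/\beta,\qquad\|\gamma_\sigma(d_\sigma)\|\le\alpha .$$

For $\alpha=0$ the last condition holds because $\gamma_\sigma$ lies on the horizontal axis, where orthogonality forces $\gamma_\sigma(d_\sigma)=0$.

For a unit vector $u$, define

$$G(x)=(bx,\ a+c\|x\|^2/2),\qquad F_u(x)=G(x)+\iota_u\zeta(u\cdot x-\sigma).$$

Writing $h_\perp$ for the component of $h$ orthogonal to $u$, we have

$$F_u''(x)(h,k)=(u\cdot h)(u\cdot k)\,\iota_u\gamma_\sigma''(u\cdot x)+(0,\ c\,h_\perp\cdot k_\perp).$$

So $\|F_u''(x)(h,\cdot)\|_2\le L'\|h\|$, and $F_u''$ is $M'$-Lipschitz. At $p=d_\sigma u$,

$$F_u(p)=\iota_u\gamma_\sigma(d_\sigma),\qquad F_u'(p)u=\iota_u\gamma_\sigma'(d_\sigma),\qquad F_u'(p)v=(bv,0)\quad(v\perp u).$$

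Thus $(F_u,p)$ satisfies $(\mathcal C)$.

Fix the random data of a method, and consider its first $N$ evaluation points on $G$. Choose $u$ uniformly on the unit sphere. For a unit vector $v$ and $t>0$ we have $\Pr(u\cdot v\ge t)\le\exp(-nt^2/2)$ [2, Lemma 2.2]. Therefore, except with probability at most $N\exp(-n\sigma^2/(8R^2))$, all these points satisfy $u\cdot x<\sigma$.

On that half-space $F_u=G$. The method then evaluates $F_u$ at the same points, and all of them are farther than $d_\sigma-\sigma$ from $p$. Let $\varepsilon<d_\sigma-\sigma$ and average over the random data. Success with probability at least $1/2$ for every $u$ requires $N\ge\frac12\exp(n\sigma^2/(8R^2))$.

If $\alpha=0$, append the component $\eta\chi(u\cdot x)$ to $F_u$ and the constant $\eta$ to $G$. Here $\chi$ is smooth, equals $1$ outside a compact subset of $(\sigma,\infty)$, and vanishes only at $d_\sigma$. Since $L'<L$ and $M'<M$, conditions $(\mathcal C)$ persist for a small $\eta>0$ independent of $n$. Now $p$ is the only zero, and the argument is unchanged.

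(iii) Choose $L'<L$ so that $d=2/(\beta L')$ satisfies $\sqrt s\,d\le R$. For each $p$ with $s$ coordinates equal to $d$ and the others zero, set

$$F_p(x)=\Big(\big(x_j/\beta-L'x_j^2/2\big)_{j=1}^n,\ \eta\chi(\|x-p\|^2)\Big).$$

Here $\chi$ is smooth, equals $1$ on $[d^2/4,\infty)$, and vanishes only at $0$. The first $n$ rows of $F_p'(p)$ form a diagonal matrix with entries $\pm1/\beta$. For small $\eta>0$, conditions $(\mathcal C)$ hold and $p$ is the only zero.

Outside $\bar U(p,d/2)$, the mapping $F_p$ agrees with a mapping $G$ that does not depend on $p$. These balls are disjoint, so $N$ evaluations on $G$ meet at most $N$ of them. For $\varepsilon<d/2$ and a uniformly chosen $p$, the success probability is therefore at most $N/\binom ns$. The case $s=1$ also gives (i) with a unique zero. ∎

## 3. SPECIAL CASES AND APPLICATIONS

**REMARK 3.1.** (a) For $\alpha=0$, Lemma 2.1 gives $R_1=2/(\beta L)<R_2$ and

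$$R_2=\begin{cases}\sqrt{\dfrac6{\beta M}},&6M\le\beta L^2,\\[3mm]\dfrac1{\beta L}+\dfrac L{2M}+\sqrt{\Big(\dfrac1{\beta L}+\dfrac L{2M}\Big)^2-\dfrac{L^2}{3M^2}},&6M\ge\beta L^2.\end{cases}$$

Thus, under $(\mathcal C)$, the radius for a bounded number of evaluations is exactly the classical radius of uniqueness. For nonzero residual, the same lemma gives

$$R_1\ge\frac{2(1-\kappa)}{\beta L},\qquad R_2\ge\sqrt{\frac{6(1-\kappa)}{\beta M}} .$$

(b) Suppose that each unknown occurs in at most $s$ components of $F$, and let $S_j$ index the unknowns in $F_j$. Under $(\mathcal C_2)$,

$$\|F''(x)(h,\cdot)\|_2^2=\sum_j\|\nabla^2F_j(x)h\|^2\le L^2\sum_j\sum_{k\in S_j}h_k^2\le sL^2\|h\|^2 .$$

So $(\mathcal C_3)$ holds automatically, with $q=2$ and $\Lambda=\sqrt s\,L$.

(c) Distinct points satisfying $(\mathcal C)$ for one mapping are more than $\rho$ apart. This follows from Lemma 2.2, since (1.2) leaves each of them fixed. By (2.3) and Theorem 2.5, their number is bounded independently of $n$ when $R<R_1$, and polynomially in $n$ when $R<R_2$ and $q=2$.

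The constant in Theorem 2.5 comes from a compactness argument. For zero residual, the degree of the polynomial can be estimated directly.

**PROPOSITION 3.2.** *Let $\alpha=0$, $q=2$, $R<R_2$ and $0<\varepsilon<1$. Then*

$$N(n,\varepsilon)\le C_1\,(2n)^{C_2(\beta\Lambda R)^2/(1-R/R_2)^2}\log(2/\varepsilon),$$

*where $C_2$ is an absolute constant and $C_1$ depends only on the parameters.*

*Proof.* Put $d_0=R$, $\delta_k=1-d_k/R_2$ and $d_{k+1}=(1-\delta_k/2)d_k$. Suppose that $\Delta=p-w_k$ has norm at most $d=d_k$, and write $\delta=\delta_k$. Since $\varphi_2(t)/t^2$ is nondecreasing, $\beta\varphi_2(d)\le d^2/R_2=(1-\delta)d$.

Let $A=F'(w_k)$ and $Q=F''(w_k)$, and write $\Delta=\|\Delta\|u$ with $\|u\|=1$. Taylor's formula reads

$$0=F(w_k)+A\Delta+\int_0^{\|\Delta\|}(\|\Delta\|-t)\,F''(w_k+tu)(u,u)\,dt .$$

Replace $F''(w_k+tu)$ by $Q$ for $t\le L/M$ and by $0$ for larger $t$. The error in this replacement is at most $\min\{Mt,L\}$. Hence, for some $y^*\in K(Q)$,

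$$\|F(w_k)+A\Delta+\tfrac12d^2y^*\|\le\varphi_2(d).$$

Let $V$ be spanned by the right singular vectors of $A$ with singular values below $(1-\delta/4)/\beta$, and put $B=(AP_{V^\perp})^\dagger$. Then $BA=P_{V^\perp}$ and $\|B\|\le\beta/(1-\delta/4)$. Therefore

$$\big\|\Delta-P_V\Delta+B\big(F(w_k)+\tfrac12d^2y^*\big)\big\|\le\frac{(1-\delta)d}{1-\delta/4}\le\Big(1-\frac{3\delta}4\Big)d .$$

Draw $y$ by Lemma 2.3 with $H=\Lambda$ and $\eta=\delta/(8\beta d)$. Draw $\xi$ uniformly from the ball of radius $2d$ about $0$ in $V$, and set

$$w_{k+1}=w_k+\xi-B\big(F(w_k)+\tfrac12d^2y\big).$$

If $\|y-y^*\|\le\eta$ and $\|\xi-P_V\Delta\|\le\delta d/8$, then

$$\|p-w_{k+1}\|\le\Big(1-\frac{3\delta}4+\frac\delta{12}+\frac\delta8\Big)d\le d_{k+1}.$$

This happens with probability at least $(\delta/16)^{\dim V}(2n)^{-3000(8\beta\Lambda d/\delta)^2}$.

As $\delta_k\ge\delta_0$, both $\dim V$ (by the argument for (2.6)) and the number of steps until $d_k\le\rho$ are bounded in terms of the parameters. Furthermore, $\delta_{k+1}=\delta_k(3-\delta_k)/2$, so $d_{k+1}/\delta_{k+1}\le\frac23\,d_k/\delta_k$. Hence $\sum_k(d_k/\delta_k)^2\le\frac95(R/\delta_0)^2$. We finish with (1.2) and repeat the trial, as in Theorem 2.5. ∎

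In particular, let $\alpha=0$, $q=2$, $\Lambda=L$ and $R_1<R\le R_2/2$. By Proposition 3.2 and Theorem 2.7(iii), the optimal degree in $n$ is $(\beta LR)^2$ up to absolute constant factors.

**EXAMPLE 3.3.** Consider the mapping from [1, Example 3.2],

$$(x_1,x_2,x_3)\mapsto\Big(\mathrm e^{x_1}-1,\ \frac{\mathrm e-1}2x_2^2+x_2,\ x_3\Big),$$

repeated in any number of independent blocks, with $p=0$. For $R\le1$ we may take $\alpha=0$, $\beta=1$, $q=2$ and $L=M=\Lambda=\mathrm e$. Then

$$R_1=0.7357\ldots,\qquad R_2=1.5158\ldots$$

The radius reported in [1] for method (1.2) alone is $0.2263$. Theorem 2.5 gives a dimension-independent number of evaluations for $\|w_0\|\le0.735$, and polynomial work from every point of the unit ball.

The last example shows that $(\mathcal C_3)$ cannot be omitted from either the bounded or the polynomial estimate.

**EXAMPLE 3.4.** Take $\alpha=0$, $w_0=0$ and $R=1$. Both mappings below are quadratic, so $M>0$ can be arbitrarily small.

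(a) Let $F(x)=\big(xx^T-\operatorname{diag}x,\ (\|x\|^2-1)/\sqrt2\big)$, with the matrix read as a vector. Each $e_j$ is a zero, $\|F'(e_j)h\|^2=3\|h\|^2$, and $L=\sqrt6$. So there are $n$ regular zeros at distance $\sqrt2/(\beta L)<R_1$. By the argument for (2.3), Theorem 2.5(i) fails without $(\mathcal C_3)$.

(b) Let $n=2^s$, index the coordinates by $\mathbb F_2^s$, and set

$$F(x)=\Big(\big(x_a(x_b-x_{a+b})\big)_{a,b},\ (\|x\|^2-1)/\sqrt2\Big).$$

The first block is the difference between $x\otimes x$ and a permutation of its entries, so we may take $L=\sqrt{18}$.

For each subspace $V\subset\mathbb F_2^s$, the normalized indicator $p$ of $V$ is a zero. Let $\bar h$ be the average of $h$ over the cosets of $V$. Separating the rows with $a\in V$ from those with $a\notin V$ gives

$$\|F'(p)h\|^2=2\|h-\bar h\|^2+2\sum_{a\notin V}h_a^2+2(p\cdot h)^2\ge2\|h\|^2 .$$

Thus we may take $\beta=1/\sqrt2$, and $\beta LR=3$. There are at least $2^{\lfloor s^2/4\rfloor}$ such zeros, with mutual inner products at most $1/\sqrt2$. Without $(\mathcal C_3)$, the cost is therefore superpolynomial already at radius $3/(\beta L)$, although $R_2\to\infty$ as $M\to0$.

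**REMARK 3.5.** The constants in our upper bounds are large, and we make no claim that the search is practical. We have not determined the cost at $R=R_1$ or $R=R_2$, nor the thresholds in the absence of $(\mathcal C_3)$. We also leave open whether the cost between the two radii is polynomial for $2<q<\infty$.
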